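# Local convergence of a derivative-free Chebyshev-type method under a stability condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a three-step derivative-free Chebyshev-type method in Banach space. Its known convergence ball shrinks when the auxiliary point $x+\gamma F(x)$ moves away from the solution. We prove superlinear convergence under a center condition near the solution and a stability bound, of any size, at the auxiliary point. The operator may have an unbounded linear part. For a normalized class of monotone operators with Lipschitz derivative in Hilbert space, with monotonicity constant $m\ge0$, the worst-case radius of convergence has exact order $\max\{m^7,(1+|\gamma|)^{-7/8}\}$ as this quantity tends to zero. For semilinear equations with a maximum principle and a smooth nondecreasing nonlinearity, we obtain a radius independent of $\gamma$ and of the mesh. For bounded $\gamma$ we also obtain mesh-independent error bounds of order seven for these equations.

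## 1. Introduction

Let $X$ be a Banach space and let $F$ map a subset of $X$ into $X$. Boundary value problems and integral equations lead to the task of approximating a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

We consider the Chebyshev-type method

$$y_n=x_n-A_n^{-1}F(x_n),\qquad z_n=y_n-B_nF(y_n),\qquad x_{n+1}=z_n-C_nF(z_n), \tag{1.2}$$

where $\gamma\in\mathbb R$, $[\cdot,\cdot;F]$ is a first-order divided difference, and

$$
\begin{aligned}
w_n&=x_n+\gamma F(x_n),\qquad A_n=[w_n,x_n;F],\\
B_n&=\big(3I-A_n^{-1}([y_n,x_n;F]+[y_n,w_n;F])\big)A_n^{-1},\\
C_n&=[z_n,y_n;F]^{-1}\big(A_n+[y_n,x_n;F]-[z_n,x_n;F]\big)A_n^{-1}.
\end{aligned}
$$

The scheme goes back to Sharma and Arora [10, 11], who obtained order seven for smooth systems by Taylor expansion.

The closest earlier result is the local convergence theorem of Argyros and George [3, Theorem 2.2]. It assumes that $F$ is continuously Fréchet differentiable and that

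$$\|F'(x^*)^{-1}([u,v;F]-F'(x^*))\|\le\omega_0(\|u-x^*\|,\|v-x^*\|),\qquad \|I+\gamma[u,x^*;F]\|\le\delta, \tag{1.3}$$

together with five further bounds on divided differences. It gives linear error estimates on a ball in which $y_n$, $z_n$ and $x_{n+1}$ are all closer to $x^*$ than $x_n$. Every $t$ below its radius must satisfy $\omega_0(\delta t,t)<1$. In the Lipschitz case the radius is therefore $O(1/\delta)$, and it tends to zero as $|\gamma|$ grows or as the mesh of a discretized differential equation is refined. Other analyses of seventh-order schemes under first-derivative hypotheses appear in [8, 9]. The small convergence regions of Steffensen-type methods are usually enlarged by changing the method: one controls or rescales the increment [2, 4, 12], or adds a predictor [5].

We show that on large classes of equations (1.2) needs no such change. If $A_n$ is stable but approximates $F'(x^*)$ badly, the first two substeps increase the error by at most a bounded factor. The third substep then multiplies it by a factor that tends to zero. This gives the following results.

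* Theorem 2.2 proves superlinear convergence under a center condition and a stability condition. Both follow from (1.3), but neither requires $\delta$ to be finite.
* Theorem 2.5 proves order five for Lipschitz divided differences, and order seven for symmetric ones that also satisfy a mixed Lipschitz condition. The constants do not involve the norm of the linear part of $F$, and stability is assumed only at $x_0$.
* Theorem 2.6 determines the order of the worst-case radius for monotone operators with a Lipschitz derivative that is coercive at $x^*$.
* Theorem 2.7 gives a radius independent of $\gamma$ and of the mesh for semilinear equations with a maximum principle and a nondecreasing nonlinearity whose derivative is locally Lipschitz.

The center condition and the use of one scalar majorant per substep are taken from [3]. The importance of symmetric divided differences for the order was pointed out in [7]. Mesh independence is classical for Newton's method [1].

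Section 2 contains the convergence analysis. Section 3 gives examples, including one in which the radius of [3] is below $h^2$ on a mesh of width $h$, while ours is at least $0.1$.

## 2. Local convergence

We write $F=L+G$. Here $L:D\to X$ is linear, possibly unbounded, on a subspace $D\subseteq X$, and $G:\Omega\subseteq X\to X$. For all $u,v\in\Omega$ we are given a bounded linear operator $G[u,v]$ on $X$ with

$$G[u,v](u-v)=G(u)-G(v),$$

and we put $[u,v;F]=L+G[u,v]$. An operator from $D$ to $X$ is called *invertible* if it is bijective and its inverse is bounded on $X$. The usual setting is $L=0$, $D=X$.

Throughout, $x^*\in\Omega\cap D$ solves (1.1), and $J=[x^*,x^*;F]$ is invertible. Put $e_u=u-x^*$, $U(\rho)=\{u\in X:\|e_u\|<\rho\}$ and

$$M(u,v)=I+J^{-1}(G[u,v]-G[x^*,x^*]).$$

This operator is bounded, and $[u,v;F]=JM(u,v)$ on $D$. Moreover, $[u,v;F]$ is invertible exactly when $M(u,v)$ is invertible on $X$, and then

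$$[u,v;F]^{-1}=M(u,v)^{-1}J^{-1},\qquad I-M(u,v)^{-1}=[u,v;F]^{-1}(G[u,v]-G[x^*,x^*]). \tag{2.1}$$

Indeed, $M(u,v)-I$ has range in $D$, so an invertible $M(u,v)$ maps $D$ onto $D$. The converse and the second formula follow from the resolvent identity.

**Definition 2.1.** Let $x\in\Omega\cap D$. We call $x$ *regular* if $w=x+\gamma F(x)$ lies in $\Omega$ and $[w,x;F]$ is invertible. We then write $P=M(w,x)^{-1}$. In the usual setting, $P=[w,x;F]^{-1}J$.

We now introduce the parameters and scalar functions of the analysis. Let $0<\rho_0\le\rho<\infty$. Let $\omega$, $\kappa$, $\nu$ be nonnegative functions on $[0,\infty)^2$, $[0,\rho_0)$ and $[0,\rho)\times[0,\rho_0)$, respectively, nondecreasing in each variable. Assume that $\omega$ is continuous and $\omega(0,0)=0$. No smallness is required of $\kappa$ or $\nu$. With $k=1+\kappa(t)$, define successively

$$
\begin{aligned}
g_1(t)&=\kappa(t)+k\,\omega(t,0), & a&=g_1(t)t,\\
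q(t)&=\kappa(t)^2+k^2\omega(a,t)+\nu(a,t),\\
g_2(t)&=\big(q(t)+(1+q(t))\,\omega(a,0)\big)g_1(t), & b&=g_2(t)t,\\
\theta(t)&=\frac{\omega(b,a)+\omega(b,0)+k\,(1+\omega(b,0))\,(\omega(a,t)+\omega(b,t))}{1-\omega(b,a)},\\
g_3(t)&=\theta(t)g_2(t).
\end{aligned}
$$

Call $t\in[0,\rho_0)$ *admissible* if $a<\rho$, $b<\rho$, $\omega(b,a)<1$ and $g_3(t)<1$. Define

$$r=\sup\{t: t\text{ is admissible}\}. \tag{2.2}$$

All these functions are nondecreasing, so every $t\in[0,r)$ is admissible. As $t\to0$, the functions $g_1$, $q$ and $g_2$ stay bounded, while $a$, $b$ and $\theta$ tend to zero. Hence $g_3(t)\to0$ and $r>0$.

**Theorem 2.2.** *Suppose that the following conditions hold.*

**(C1)** *There is a set $\Omega_0$ with $U(\rho)\subseteq\Omega_0\subseteq\Omega$ such that*

$$\|M(u,v)-I\|\le\omega(\|e_u\|,\|e_v\|)\qquad(u,v\in\Omega_0).$$

**(C2)** *Every $x\in U(\rho_0)\cap D$ is regular and, with $t=\|e_x\|$,*

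$$\|I-P\|\le\kappa(t),\qquad \|P(M(w,x)-M(u,w))P\|\le\nu(\|e_u\|,t)\quad(u\in U(\rho)).$$

*Then, for every $x_0\in U(r)\cap D$, method (1.2) is well defined, $x_n\in U(r)$, $y_n,z_n\in U(\rho)$, and $x_n\to x^*$ Q-superlinearly. With $t_n=\|x_n-x^*\|$,*

$$\|y_n-x^*\|\le g_1(t_n)t_n,\qquad \|z_n-x^*\|\le g_2(t_n)t_n,\qquad t_{n+1}\le g_3(t_n)t_n. \tag{2.3}$$

*If $\omega(R,0)<1$ or $\omega(0,R)<1$, then $x^*$ is the only solution $u\in\Omega_0\cap D$ of (1.1) with $\|e_u\|\le R$.*

**Proof.** Let $x\in U(r)\cap D$ and $t=\|e_x\|$. Denote the results of the three substeps by $y,z,x_+$. Each lies in $D$ as soon as it is defined. We use repeatedly that

$$J^{-1}F(u)=M(u,x^*)e_u\qquad(u\in\Omega\cap D).$$

*First substep.* By (C2), $y$ is defined, $\|P\|\le k$, and

$$e_y=\big((I-P)-P(M(x,x^*)-I)\big)e_x=P\big(M(w,x)-M(x,x^*)\big)e_x. \tag{2.4}$$

The first expression gives $\|e_y\|\le g_1(t)t=a<\rho$.

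*Second substep.* Now $z$ is defined. Put $Q=\big(3I-P(M(y,x)+M(y,w))\big)P$. Then

$$e_z=(I-QM(y,x^*))e_y=\big((I-Q)-Q(M(y,x^*)-I)\big)e_y. \tag{2.5}$$

Since $PM(w,x)P=P$, we have

$$I-Q=(I-P)^2+P(M(y,x)-I)P-P\big(M(w,x)-M(y,w)\big)P. \tag{2.6}$$

Thus $\|I-Q\|\le q(t)$, and (2.5) gives $\|e_z\|\le g_2(t)t=b<\rho$.

*Third substep.* By (C1) and the Banach lemma, $M(z,y)$ is invertible and

$$\|M(z,y)^{-1}\|\le\frac1{1-\omega(b,a)}.$$

Hence $x_+$ is defined, and

$$e_{x_+}=e_z-M(z,y)^{-1}\big(I+(M(y,x)-M(z,x))P\big)M(z,x^*)e_z.$$

Equivalently,

$$M(z,y)e_{x_+}=\Big(M(z,y)-M(z,x^*)-\big(M(y,x)-M(z,x)\big)PM(z,x^*)\Big)e_z. \tag{2.7}$$

Neither of the two differences in (2.7) has $w$ as an argument. By (C1), their norms are at most $\omega(b,a)+\omega(b,0)$ and $\omega(a,t)+\omega(b,t)$. Also $\|PM(z,x^*)\|\le k(1+\omega(b,0))$. Therefore

$$\|e_{x_+}\|\le\theta(t)\|e_z\|\le g_3(t)t.$$

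Induction gives (2.3) and $t_n\le g_3(t_0)^nt_0\to0$. The convergence is superlinear because $g_3(t_n)\to0$.

Finally, let $u$ be a solution as in the last assertion. Then $M(u,x^*)e_u=M(x^*,u)e_u=0$. One of these two operators is invertible by (C1), so $u=x^*$. ∎

**Remark 2.3.** (a) Suppose that (1.3) holds as in [3], so that $J=F'(x^*)$. Then (C1) holds with $\omega=\omega_0$, and

$$\|e_w\|=\|(I+\gamma[x,x^*;F])e_x\|\le\delta t.$$

Choose $\rho_0\le\rho$ so that $\delta\rho_0\le\rho$ and $\eta(t):=\omega(\delta t,t)<1$ on $[0,\rho_0)$. The Banach lemma gives (C2) with

$$\kappa(t)=\frac{\eta(t)}{1-\eta(t)},\qquad \nu(s,t)=\frac{\eta(t)+\omega(s,\delta t)}{(1-\eta(t))^2}.$$

So conditions (19)–(23) of [3], the side conditions on its majorants, and differentiability away from $x^*$ can all be dropped.

If $\delta\ge1$ and $\omega$ is symmetric, every $t<\rho_0$ with $\eta(t)\le1/5$ is admissible. Substitution gives $g_1\le1/2$, $q\le1$, $g_2\le7/10$, $\theta\le5/4$ and $g_3\le7/8$.

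(b) The induction uses the $g_i$ only as nondecreasing bounds for the substeps. When the estimates of [3] are also available, each $g_i$ may be replaced on the ball of [3] by the smaller of the two bounds. Thus no part of that ball is lost.

Next we specialize to the Lipschitz case. Suppose that, for some $\ell>0$,

$$\text{(C1) holds with }\rho=1/\ell\text{ and }\omega(s,t)=\ell\max\{s,t\}. \tag{2.8}$$

For $K\ge1$, call a point $x\in U(1/\ell)\cap D$ *$K$-stable* if it is regular and

$$\|I-P\|\le K,\qquad \|P(M(w,x)-M(u,w))P\|\le K^2\quad(u\in U(1/\ell)).$$

**Corollary 2.4.** *Assume (2.8). Let $x$ be $K$-stable and $t=\|e_x\|\le1/(40\ell K^7)$. Then the step from $x$ is defined, $y,z\in U(1/\ell)$, $\|M(z,y)^{-1}\|\le2$, and*

$$\|e_y\|\le1.05Kt,\qquad \|e_z\|\le2.3K^3t,\qquad \|e_{x_+}\|\le30\ell K^7t^2\le\tfrac34t.$$

**Proof.** The one-step argument above uses (C2) only at $x$. Apply it with $\kappa=K$, $\nu=K^2$ and $k\le2K$. We obtain in turn

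$$g_1\le1.05K,\qquad q\le2.105K^2,\qquad g_2\le2.3K^3,\qquad \ell\max\{a,b\}\le0.0575,$$

and

$$\theta\le\frac{4.6K^3+2K\cdot1.0575\cdot3.35K^3}{0.9425}\,\ell t\le12.4K^4\ell t.$$

Hence $g_3\le30\ell K^7t$. ∎

To obtain higher order, we use the following conditions for $u,u',v,v'\in U(\rho)\subseteq\Omega$.

**(C3)** $\|G[u,v]-G[u',v']\|\le H_1(\|u-u'\|+\|v-v'\|)$.

**(C4)** $G[u,v]=G[v,u]$, and

$$\|G[u,v]-G[u',v]-G[u,v']+G[u',v']\|\le H_2\|u-u'\|\,\|v-v'\|.$$

For the divided difference

$$G[u,v]=\int_0^1G'(v+\tau(u-v))\,d\tau, \tag{2.9}$$

both conditions hold if, on $U(\rho)$, $\|G''\|\le2H_1$ and $G''$ is Lipschitz with constant $6H_2$.

If $\|J^{-1}\|\le\lambda$, then (C3) implies (2.8) with $\ell=\max\{2\lambda H_1,1/\rho\}$. We use this $\ell$ in the next theorem, and measure errors by

$$\varepsilon(x)=\|x-x^*\|+\|F(x)\|.$$

**Theorem 2.5.** *Assume $\|J^{-1}\|\le\lambda$ and (C3). Let $\sigma=7$ if (C4) also holds, and $\sigma=5$ otherwise. Let $K\ge2$. There is a constant $C>0$, depending only on $K,\lambda,\rho,H_1$ and, if $\sigma=7$, on $H_2$, with the following properties.*

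*(a) If $x$ is $K$-stable, $t=\|e_x\|\le1/(40\ell K^7)$ and $s=\max\{t,\|e_w\|\}$, then*

$$\varepsilon(x_+)\le Ct^2\min\{1,s\}^{\sigma-2}. \tag{2.10}$$

*(b) Let $\Gamma\ge1+|\gamma|$. There is $r^*>0$, depending only on the same parameters and on $\Gamma$, such that (1.2) is well defined and converges to $x^*$ from every $K$-stable $x_0\in U(r^*)$. Moreover,*

$$\varepsilon(x_1)\le C\|x_0-x^*\|^2,\qquad \varepsilon(x_{n+1})\le C\Gamma^{\sigma-2}\varepsilon(x_n)^\sigma\quad(n\ge1).$$

*No bound on $L$ or on $F(x_0)$ is needed.*

**Proof.** (a) The symbol $\lesssim$ denotes an inequality up to a constant with the stated dependence. Corollary 2.4 applies at $x$. Put

$$\xi=\Big(G[z,y]-G[z,x^*]-(G[y,x]-G[z,x])PM(z,x^*)\Big)e_z.$$

Identity (2.7) says that $M(z,y)e_{x_+}=J^{-1}\xi$, that is, $[z,y;F]e_{x_+}=\xi$. Consequently

$$\|e_{x_+}\|\le2\lambda\|\xi\|,\qquad F(x_+)=\xi+(G[x_+,x^*]-G[z,y])e_{x_+}.$$

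The operator $L$ has cancelled in the last formula. By (C3),

$$\varepsilon(x_+)\lesssim\|\xi\|\lesssim(\|e_y\|+\|e_z\|)\|e_z\|\lesssim t^2. \tag{2.11}$$

This proves (2.10) when $s\ge1/\ell$.

Let $s<1/\ell$. Then $x,w,y,z$ lie in $U(1/\ell)$ and have distance $\lesssim s$ from $x^*$. Any two values of $M$ with arguments among $x,w,y,z,x^*$ therefore differ by $\lesssim s$. By (2.4), $\|e_y\|\lesssim st$.

Put $W=2M(w,x)-M(y,x)-M(y,w)$. Then $Q=P+PWP$, which gives

$$
\begin{aligned}
I-QM(y,x^*)={}&P\big(M(y,x)+M(y,w)-M(w,x)-M(y,x^*)\big)\\
&+PWP\big(M(w,x)-M(y,x^*)\big).
\end{aligned}\tag{2.12}
$$

The two terms have norms $\lesssim s$ and $\lesssim s^2$. Thus $\|e_z\|\lesssim s^2t$, and (2.11) yields $\varepsilon(x_+)\lesssim s^3t^2$. This is (2.10) for $\sigma=5$.

Now assume (C4). By symmetry, the first term on the right of (2.12) equals

$$PJ^{-1}\Big((G[y,y]-G[y,x^*])-(G[w,x]-G[y,x]-G[w,y]+G[y,y])\Big).$$

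Its norm is $\lesssim\|e_y\|+\|w-y\|\,\|x-y\|\lesssim s^2$. Hence $\|e_z\|\lesssim s^3t$ and $\|y-z\|\lesssim st$.

Using $PM(z,x^*)=I-P(M(w,x)-M(z,x^*))$ and symmetry again, we can write $\xi=(Z_1+Z_2+Z_3)e_z$, where

$$
\begin{aligned}
Z_1&=G[y,z]-G[z,z]-G[y,x]+G[z,x],\\
Z_2&=G[z,z]-G[z,x^*],\\
Z_3&=(G[y,x]-G[z,x])P\big(M(w,x)-M(z,x^*)\big).
\end{aligned}
$$

By (C4) for $Z_1$, and by (C3) for $Z_2$ and $Z_3$, each has norm $\lesssim s^2t$. Therefore $\varepsilon(x_+)\lesssim\|\xi\|\lesssim s^5t^2$.

(b) Choose $\bar\varepsilon>0$ with

$$\Gamma\bar\varepsilon\le\frac1{40\ell K^7},\qquad C\Gamma^{\sigma-2}\bar\varepsilon^{\,\sigma-1}\le\frac12.$$

Suppose that $\varepsilon(x)\le\bar\varepsilon$. Then $s\le\Gamma\varepsilon(x)\le1/(40\ell K^7)$, so $w\in\Omega$ and $\|M(w,x)-I\|\le1/40$. Hence $x$ is regular, $\|I-P\|\le1/39$, and

$$\|P(M(w,x)-M(u,w))P\|\le\Big(\frac{40}{39}\Big)^2\frac{41}{40}<K^2\qquad(u\in U(1/\ell)).$$

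So $x$ is $K$-stable, and (a) gives

$$\varepsilon(x_+)\le C\Gamma^{\sigma-2}\varepsilon(x)^\sigma\le\varepsilon(x)/2.$$

Take $r^*=\min\{1/(40\ell K^7),(\bar\varepsilon/C)^{1/2}\}$. By (a), $\varepsilon(x_1)\le C\|x_0-x^*\|^2\le\bar\varepsilon$, and induction completes the proof. ∎

We turn to two classes of equations for which stability is automatic. For $0\le m\le1\le\chi$, let $\mathcal M(m,\chi)$ consist of the $C^1$ maps $F:X\to X$, on arbitrary real Hilbert spaces, that have a zero $x^*$ and satisfy

$$
\begin{gathered}
\langle F'(u)h,h\rangle\ge m\|h\|^2,\qquad \|F'(u)-F'(v)\|\le\|u-v\|,\\
\langle F'(x^*)h,h\rangle\ge\|h\|^2,\qquad \|F'(x^*)\|\le\chi
\end{gathered}
$$

for all $u,v,h\in X$. Every monotone map on $X$ whose derivative is Lipschitz, and coercive at $x^*$, takes this form after rescaling.

We use $L=0$ and (2.9). Let $R(m,\chi,\gamma)$ be the supremum of the radii $R$ such that, for every $F\in\mathcal M(m,\chi)$, method (1.2) is well defined and converges to $x^*$ from every point of $U(R)$. The errors are not required to decrease.

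**Theorem 2.6.** *Let $\mu=\max\{m^7,(1+|\gamma|)^{-7/8}\}$. Then*

$$R(m,\chi,\gamma)\ge\frac{\mu}{40(4\chi)^7}.$$

*There is an absolute constant $\mu_0>0$ such that $R(m,\chi,\gamma)\le20\mu$ whenever $\mu\le\mu_0$.*

**Proof.** Put $N=\mu^{-1/7}=\min\{1/m,(1+|\gamma|)^{1/8}\}\ge1$, with $1/0=\infty$.

*Lower bound.* The Lax–Milgram lemma gives $\|J^{-1}\|\le1$, so (2.8) holds with $\ell=1$. By the symmetry of (2.9),

$$\|M(w,x)-M(u,w)\|\le\tfrac12\|x-u\|\le1\qquad(x,u\in U(1),\ w\in X). \tag{2.13}$$

Let $t=\|e_x\|\le\mu/(40(4\chi)^7)$ and $A=[w,x;F]$. We claim that

$$\langle Ah,h\rangle\ge\frac{\|h\|^2}{2N}. \tag{2.14}$$

This is immediate if $N=1/m$. Otherwise $|\gamma|\le N^8$. Since $\|F(x)\|\le2\chi t$, we then have

$$\|w-x\|\le2\chi N^8t\le N/4.$$

For $0\le\tau\le1/N$, the point $u=x+\tau(w-x)$ is within distance $1/2$ of $x^*$, so $\langle F'(u)h,h\rangle\ge\|h\|^2/2$. On the rest of the segment this quadratic form is nonnegative. Integration proves (2.14).

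It follows that $A$ is invertible and $\|P\|\le2\chi N$. By (2.13), $x$ is $K$-stable with $K=4\chi N$. Since $t\le1/(40K^7)$, Corollary 2.4 gives $\|e_{x_+}\|\le\frac34t$. Iteration proves the lower bound.

*Upper bound.* Let $N\ge2$ and define $F:\mathbb R\to\mathbb R$ by

$$F(0)=0,\qquad F'(u)=\max\big\{1/N,\ \min\{1+u,\,2-u\}\big\}.$$

Since $m\le1/N$, we have $F\in\mathcal M(m,\chi)$, with $x^*=0$ and $J=1$. On $[-\frac12,\frac12]$,

$$F(u)=u+\frac{u^2}2,\qquad M(u,v)=1+\frac{u+v}2.$$

The nonnegative function $F'-1/N$ has integral at most $9/4$ over $\mathbb R$.

Take $x=20N^{-7}$. Since $|\gamma|\ge N^8-1$, we have $|w-x|\ge9N$. Thus $1/N\le[w,x;F]\le5/(4N)$, and

$$0.8N\le P\le N.$$

In what follows $N\to\infty$, and all estimates are uniform in $|\gamma|\ge N^8-1$. First,

$$y=x-P(x+x^2/2)=-Px(1+o(1))=O(N^{-6}).$$

By (2.6) and (2.13), $1-Q=(1-P)^2+O(N^{-4})$. Hence (2.5) gives

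$$z=P^2y(1+o(1))=-P^3x(1+o(1))=O(N^{-4}).$$

For large $N$, the points $x,y,z$ lie in $[-\frac12,\frac12]$, and (2.7) becomes

$$\Big(1+\frac{z+y}2\Big)x_+=\Big(\frac y2-\frac{y-z}2\,P\Big(1+\frac z2\Big)\Big)z=\frac{Pz^2}2(1+o(1)).$$

Consequently

$$\frac{x_+}x=\frac{P^7x}2(1+o(1)),\qquad \frac{P^7x}{2}\ge10(0.8)^7>2.$$

So $x_+>x$ at $x=20\mu$ once $N$ exceeds an absolute constant.

The map $x\mapsto x_+$ is continuous on $\mathbb R$, because all divided differences are continuous and at least $1/N$. By the first part of the proof, $x_+<x$ for small $x>0$. The map therefore has a fixed point in $(0,20\mu)$, and the method started there does not converge to $x^*$. ∎

The second class allows an unbounded linear part and a nonlinearity of arbitrary growth. Let $X=L^\infty(S)$ be the real space over a measure space $S$. A finite $S$ gives a coordinate space with the maximum norm. We identify functions with multiplication operators and assume the following maximum principle.

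**(MP)** For each $d\in X$ with $d\ge0$, the operator $L+d$ is invertible, its inverse preserves order, and the function $(L+d)^{-1}d$ is at most $1$.

This holds for every nonsingular M-matrix with nonnegative row sums, since $(L+d)\mathbf 1\ge d$. It also holds for $L=-\Delta$ on a bounded domain, with $D=\{u\in H_0^1\cap L^\infty:\Delta u\in L^\infty\}$, by the weak maximum principle and the boundedness of weak solutions [6, Chapter 8].

**Theorem 2.7.** *Assume (MP) and $\|L^{-1}\|\le\lambda$. Let*

$$F(u)=Lu+\varphi(u)-f,$$

*where $f\in X$ and $\varphi\in C^1(\mathbb R)$ is nondecreasing. Let $G[u,v]$ be multiplication by the pointwise divided difference $\varphi[u,v]$, which equals $\varphi'(u)$ where $u=v$. Suppose that $F(x^*)=0$, that $\|\varphi'(x^*)\|\le\beta$, and that $\varphi'$ is $H$-Lipschitz on*

$$\Sigma=[\operatorname{ess\,inf}x^*-\rho,\ \operatorname{ess\,sup}x^*+\rho].$$

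*Then, for every $\gamma\in\mathbb R$, conditions (C1) and (C2) hold with $\Omega=X$, $\Omega_0=U(\rho)$, $\rho_0=\rho$ and*

$$
\begin{gathered}
\omega(s,t)=\frac{\lambda H}2(s+t),\qquad \kappa=1+\lambda\beta,\\
\nu(s,t)=(1+\kappa)\Big(\omega(s,t)+\frac{s+t}{\rho-s}\big(\kappa+\omega(s,t)\big)\Big).
\end{gathered}
$$

*In particular, the radius (2.2) depends only on $\lambda,\beta,H,\rho$.*

*If $\varphi''$ exists and is Lipschitz on $\Sigma$, then Theorem 2.5(b) holds with $\sigma=7$ for all $x_0\in U(r^*)\cap D$. Its constants depend only on $\lambda,\beta,H,\rho,\Gamma$ and the Lipschitz constant of $\varphi''$.*

**Proof.** For $d\ge0$, the operator

$$L^{-1}-(L+d)^{-1}=L^{-1}d(L+d)^{-1}$$

preserves order. Hence $\|(L+d)^{-1}\|\le\lambda$. Taking $d=d_*:=\varphi'(x^*)$ shows that $J$ is invertible with $\|J^{-1}\|\le\lambda$, and (C1) follows.

Let $x\in U(\rho)\cap D$ and $t=\|e_x\|$. Put $d=\varphi[w,x]\ge0$ and $A=L+d$. By (MP), $x$ is regular. For $c\in X$, the operator $h\mapsto A^{-1}(ch)$ has norm at most $\|A^{-1}|c|\|$. Thus (2.1) gives

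$$\|I-P\|\le\big\|A^{-1}|d-d_*|\big\|\le\|A^{-1}d\|+\|A^{-1}d_*\|\le\kappa. \tag{2.15}$$

Let $u\in U(\rho)$, $s=\|e_u\|$ and $d'=\varphi[u,w]$. At points of $S$ where $w\in\Sigma$, we have $|d-d'|\le H(s+t)/2$. At the other points $|w-u|\ge\rho-s$, and we use

$$(d-d')(w-u)=(d-\varphi[x,u])(x-u),\qquad |\varphi[x,u]-d_*|\le\frac H2(s+t).$$

In both cases, almost everywhere,

$$|d-d'|\le\frac H2(s+t)+\frac{s+t}{\rho-s}\Big(|d-d_*|+\frac H2(s+t)\Big).$$

Now $P(M(w,x)-M(u,w))$ is the operator $h\mapsto A^{-1}((d-d')h)$. By (2.15), its norm is at most $\nu(s,t)/(1+\kappa)$. Since $\|P\|\le1+\kappa$, condition (C2) follows.

If $\varphi''$ is Lipschitz on $\Sigma$, then (2.9), applied pointwise, gives (C3) and (C4). Apply Theorem 2.5 with $\rho/2$ in place of $\rho$. Every point of $U(1/\ell)\cap D$ is then $K$-stable with $K=\max\{2,\kappa,\nu(\rho/2,\rho/2)^{1/2}\}$. ∎

## 3. Numerical Examples

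All examples use the divided difference (2.9).

**Example 3.1.** Consider

$$-u''+e^u-1=0\ \text{ on }(0,1),\qquad u(0)=u(1)=0,$$

with $x^*=0$. Let $L$ be either the Dirichlet operator $-d^2/d\tau^2$ in $L^\infty(0,1)$, or its three-point discretization on a uniform mesh of width $h\le1/4$. In both cases (MP) holds, and $\psi=L^{-1}\mathbf 1$ is given by $\psi(\tau)=\tau(1-\tau)/2$. Thus $1/9\le\|\psi\|\le1/8$.

In Theorem 2.7 we can take $\lambda=1/8$, $\beta=\rho=1$ and $H=2.72$. Then $\omega(s,t)=0.17(s+t)$ and $\kappa=9/8$. At $t=0.1$,

$$g_1<1.162,\quad q<2.114,\quad g_2<2.526,\quad \omega(b,a)<0.063,\quad \theta<0.342,\quad g_3<0.87.$$

Therefore

$$r\ge0.1$$

for every $\gamma$, for every such mesh, and for the differential equation itself. The seventh-order bounds of Theorem 2.5(b) hold on a ball that is also independent of the mesh.

For comparison, take $\gamma=1$ in the discrete problem, and let $\tilde r$ be a radius provided by [3, Theorem 2.2]. Condition (1.3) at $u=x^*$ forces

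$$\delta\ge\|2I+L\|=2+4h^{-2}.$$

Suppose that $\delta\tilde r>4$. The hypotheses of that theorem then place the vector $4\cdot\mathbf 1$ in the domain and give $\omega_0(4,0)<1$. However, $J\psi=\mathbf 1+\psi$ shows that $\|J^{-1}\|\ge1/10$, and so

$$\omega_0(4,0)\ge\Big(\frac{e^4-1}4-1\Big)\|J^{-1}\|>1.$$

This contradiction shows that $\tilde r\le4/\delta<h^2$, whichever majorants are chosen.

| Problem ($\gamma=1$) | Radius from [3] | Radius (2.2) |
|---|---|---|
| $h=10^{-1}$ | $<10^{-2}$ | $\ge0.1$ |
| $h=10^{-2}$ | $<10^{-4}$ | $\ge0.1$ |
| $h=10^{-3}$ | $<10^{-6}$ | $\ge0.1$ |
| differential equation | not applicable | $\ge0.1$ |

**Example 3.2.** The uniformity in $\gamma$ comes from the third substep. Let $X=\mathbb R$ and

$$F(0)=0,\qquad F'(u)=\max\{1-|u|,1/4\},$$

so that $F\in\mathcal M(1/4,1)$. Here $1\le P\le4$. Theorem 2.2 applies with $\rho=\rho_0=1$, $\omega(s,t)=(s+t)/2$, $\kappa=3$ and $\nu(s,t)=8(s+t)$. At $t=3\cdot10^{-4}$ we find

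$$g_1<3.001,\qquad g_2<27.08,\qquad g_3<0.76.$$

Hence $r\ge3\cdot10^{-4}$ for every $\gamma$.

Now let $x=9/|\gamma|$ and $|\gamma|\to\infty$. Then $|w-x|\to9$. Since $F'-1/4$ has integral $9/16$, we get $[w,x;F]\le5/16+o(1)$, and eventually $P\ge3$. By (2.4)–(2.6),

$$y/x=1-P+o(1)<-1,\qquad z/x=(1-P)^3+o(1)<-1.$$

For fixed $\gamma$, both ratios tend to zero as $x\to0$. The maps $x\mapsto y$ and $x\mapsto z$ are continuous and odd. For large $|\gamma|$, each of them therefore has a two-cycle $\{\bar x,-\bar x\}$ with $0<\bar x<9/|\gamma|$.

So the methods formed by the first substep, or by the first two, have radius at most $9/|\gamma|$. The same bound applies to any ball on which the first substep must reduce the error, as it must in [3].

**Example 3.3.** The center condition alone cannot give a radius of larger order than $1/|\gamma|$. The function $F(u)=u+u^2/2$ satisfies all the conditions defining $\mathcal M(0,1)$ except monotonicity. For $\gamma\ne0$,

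$$[w,x;F]=1+x+\frac\gamma2F(x)$$

equals $1$ at $x=0$ and $-1$ at $x=-4/\gamma$. Hence (1.2) is undefined at some point with $|x|<4/|\gamma|$. By Theorem 2.6, monotonicity raises the worst-case radius to the exact order $|\gamma|^{-7/8}$ as $|\gamma|\to\infty$, and strong monotonicity keeps it bounded away from zero.
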